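# The Extremal Reach of Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme quantile regression extrapolates from an intermediate conditional quantile, which is often estimated by a quantile regression forest. This first step is usually considered safe whenever the expected number of exceedances diverges. We show that it is not, and we determine the exact level at which forests break down. There is an explicit exponent $a^*$ such that, at level $1-n^{-a}$ with $a>a^*$, a large forest of balanced trees is wrong by a power of $n$ on a set of predictor values of positive measure. This holds for every splitting rule, node size and subsample size. For $a<a^*$ and uniform predictors, a consistent forest exists. The exponent is smaller than one exactly when the shape parameter depends on the predictors, and it tends to zero with the fraction of variables tried at each split. As a consequence, the threshold hypothesis in the consistency theory of extremal random forests can fail for the forest used by that algorithm. The same mechanism rules out the proposed extension of that theory to negative shapes. The failure is caused by averaging: a forest can be inconsistent although each of its trees is consistent. Taking the median over the same trees gives uniform consistency for every $a<1$.

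*Keywords:* extreme quantiles; feature subsampling; inconsistency; intermediate quantiles; quantile regression forests.

## 1 Introduction

Risk assessment in the presence of covariates requires the conditional quantile $Q_x(\tau)$ of a response $Y$ given $X=x$ at levels $\tau$ close to one. Most estimators proceed in two steps. A general-purpose method first estimates $Q_x(\tau_n)$ at an intermediate level $\tau_n=1-k/n$, where $k\to\infty$ and $k/n\to0$. A generalized Pareto distribution (GPD) fitted above this threshold then provides the extrapolation.

Quantile regression forests (Meinshausen, 2006; Athey et al., 2019) are a common choice for the first step. They are used in the gradient boosting method of Velthoen et al. (2023) and in the extremal random forest (ERF) of Gnecco, Terefe and Engelke (2024), hereafter GTE. For heavy tails, GTE prove consistency of the fitted GPD parameters for $k=n^{\beta_k}$ and any $\beta_k\in(0,1)$, under the hypothesis

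$$\sup_{x}\left|\frac{\hat Q_x(\tau_n)}{Q_x(\tau_n)}-1\right|\xrightarrow{\ \mathbb P\ }0. \tag{1.1}$$

Kernel estimators are well understood at intermediate levels (Daouia et al., 2013). The consistency theory of quantile forests, however, concerns fixed levels (Meinshausen, 2006; Athey et al., 2019; Elie-Dit-Cosaque and Maume-Deschamps, 2022). It leaves open whether (1.1) holds for a forest, and hence at which level extrapolation has to take over.

A forest faces two obstacles in the tail. Suppose that its trees have about $N$ leaves. The first obstacle is that the prediction at $x$ effectively uses about $n/N$ observations, so $N$ cannot be much larger than $k$. The second comes from the random selection of candidate variables (Breiman, 2001). In a fraction $N^{-c}$ of the trees, a relevant variable is never available on the path to $x$. These trees import responses from distant regions. At a fixed level they are negligible, but if the imported responses have heavier tails, they eventually determine the estimate. The first obstacle requires few leaves and the second requires many.

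We show that no splitting rule resolves this conflict. Suppose, for instance, that the shape parameter $\xi(x)>0$ depends on a single variable, that $m$ of the $p$ variables are tried at each node, and that each split leaves at least a fraction $\omega$ of the observations on either side. Then the forest breaks down at level $1-n^{-a^*}$, where

$$a^*=\frac{c}{c+1-\min\xi/\max\xi},\qquad c=\frac{\log(1-m/p)}{\omega\log\omega+(1-\omega)\log(1-\omega)}.$$

Theorems 1 and 2 give the exact exponent for an arbitrary shape function. Theorem 3 shows that a barrier for (1.1) remains when the splits need not be balanced. Corollaries 1 and 2 draw the consequences for ERF. Theorem 4 removes the barrier by changing only the aggregation of the trees.

Several negative results on trees and forests are known. Rarely split cells govern the bias of forests with data-independent splits (Biau, 2012; Arlot and Genuer, 2014; Klusowski, 2021), and Liu and Mazumder (2024) discuss the bias caused by uninformative candidate sets. Very deep forests can be inconsistent (Tang et al., 2018; *Inconsistency of Deep Random Forests*, 2026). Single trees can fail pointwise, a defect that forests repair (Cattaneo et al., 2022). These results concern particular splitting rules or tunings. Our lower bound covers all of them at once, including greedy rules and rules that know the true distribution. It also reverses the familiar effect of averaging, which preserves consistency and can even create it (Biau et al., 2008; Scornet, 2016).

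The proofs borrow the potential nearest neighbors of Lin and Jeon (2006), uniform concentration over leaves (Wager and Walther, 2015), and the $U$-statistic representation of honest forests (Wager and Athey, 2018). The link between entropy and depth is classical for random trees (Devroye, 1998).

## 2 Background

### 2.1 Conditional Tails

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathcal X\times\mathbb R$, where $\mathcal X=[0,1]^p$ and $p\ge2$ is fixed. Throughout, the law $\mu$ of $X$ has a density with values in $[1/M,M]$. Distances and diameters refer to the maximum norm.

Write $S_x(y)=\mathbb P(Y>y\mid X=x)$ and $U_x(t)=Q_x(1-1/t)$. Thus $U_x(t)\le y$ if and only if $S_x(y)\le 1/t$. We consider the intermediate levels

$$\tau_n=1-\alpha_n,\qquad \alpha_n=n^{-a},\qquad 0<a<1.$$

**Assumption 1 (Heavy tails).** There is a continuous function $\xi:\mathcal X\to(0,\infty)$ such that $\log U_x(t)/\log t\to\xi(x)$ uniformly in $x$ as $t\to\infty$.

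We denote the minimum and maximum of $\xi$ by $\xi_-$ and $\xi_+$. By inversion, Assumption 1 gives

$$S_x(y)=y^{-1/\xi(x)+o(1)},\qquad y\to\infty, \tag{2.1}$$

uniformly in $x$. The next condition is needed only for the positive results.

**Assumption 2 (Lipschitz condition).** There are $\Lambda,t_0>1$ such that, for all $x,z\in\mathcal X$ and $t,t'\ge t_0$,

$$|\log U_x(t)-\log U_z(t')|\le\Lambda\{\|x-z\|\log t+|\log(t/t')|\}.$$

Both assumptions follow from those of GTE. In their model, $\log U_x(t)$ is the sum of $\xi(x)\log t$, a Lipschitz function of $x$, and a term $\int_1^t e_x(u)u^{-1}\,\mathrm du$. Here $\xi$ is Lipschitz, and the functions $x\mapsto e_x(u)$ are uniformly Lipschitz and tend to zero pointwise as $u\to\infty$, hence uniformly.

### 2.2 Quantile Regression Forests

A forest has a subsample size $s\le n$, a node size $\kappa\ge1$ and a number of trees $B$, all of which may depend on $n$. We put $N=s/\kappa$ and always assume $N\to\infty$. Each tree is grown as follows.

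1. *Subsampling.* Two disjoint ordered subsamples $I$ and $J$ of fixed sizes $|I|=s$ and $|J|\le2s$ are drawn uniformly without replacement. The sample $J$ may be empty.
2. *Node size.* Starting from $\mathcal X$, every node with at least $2\kappa$ observations of $I$ is cut along one variable, so that both children contain at least $\kappa$ of them. The other nodes are leaves.
3. *Feature sampling.* Each node address $v\in\bigcup_{d\ge0}\{0,1\}^d$ carries a nonempty random set $O_v\subset\{1,\dots,p\}$ of *offered* variables, and the cut must use one of them. These sets are i.i.d. and independent of everything else. Their law does not depend on $n$, and $0<\mathbb P(j\in O_v)<1$ for every $j$.
4. *Splitting rule.* The cut at $v$ is any measurable function of the subsampled observations, of independent auxiliary randomness, and of the sets offered at $v$ and its ancestors. This function may depend on $n$ and on the law of $(X,Y)$.

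Let $L_b(x)$ be the leaf of tree $b$ that contains $x$. Among the observations of that tree's sample $I$ in this leaf, let $\hat S_{x,b}(y)$ be the proportion with $Y_i>y$. The trees are independent given the data, and the forest estimates are

$$\hat S_x(y)=\frac1B\sum_{b=1}^B\hat S_{x,b}(y)=\sum_{i=1}^nw_i(x)\mathbf 1\{Y_i>y\},\qquad \hat Q_x(\tau)=\inf\{y:\hat S_x(y)\le1-\tau\},$$

where $w_i(x)$ are the usual similarity weights. For $B=\infty$, averages over trees are conditional expectations given the data.

We use four properties of forests.

- A forest is *$\omega$-balanced*, for a fixed $\omega\in(0,1/3]$, if each child receives at least a fraction $\omega$ of its parent's observations of $I$. A cut at the empirical median always satisfies this and step 2.
- It is *dense* if $\liminf s/n>0$.
- It is *honest* if the cut at $v$ uses the observations of $I$ only through the predictor coordinates offered at $v$ or at its ancestors.
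- It has *random splits* if $\mathbb P(O_v=\{j\})>0$ for every $j$.

**Assumption 3 (Standard forest).** The forest is $\omega$-balanced. It is either dense, or honest with random splits.

The dense case corresponds to the subsample sizes used in practice and requires no honesty. The second case is the specification of Athey et al. (2019) adopted by GTE, with two conventions made explicit. A variable is not inspected on $I$ before it is offered, and random splits arise from candidate sets of size one.

## 3 The Reach of a Forest

### 3.1 The Critical Level

For a nonempty set $A\subset\{1,\dots,p\}$, let $x_{-A}$ collect the coordinates of $x$ outside $A$, and define

$$q_A=\mathbb P(O_v\cap A=\varnothing),\qquad \xi_A(x)=\max\{\xi(z):z_{-A}=x_{-A}\},\qquad\theta_A=\min_{x\in\mathcal X}\frac{\xi(x)}{\xi_A(x)}.$$

Thus $\xi_A(x)$ is the heaviest tail that can be reached from $x$ by changing the variables in $A$. With $H(\omega)=-\omega\log\omega-(1-\omega)\log(1-\omega)$, put

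$$c_A=\frac{\log(1/q_A)}{H(\omega)},\qquad a^*=\min_{A:\,q_A>0}\ \frac{c_A}{c_A+1-\theta_A}\in(0,1]. \tag{3.1}$$

**Theorem 1 (Failure above the critical level).** *Suppose that Assumptions 1 and 3 hold. Let $a\in(a^*,1)$ and $1/\alpha_n\le B\le\infty$. There is $\delta>0$, not depending on the splitting rule or on $s$, $\kappa$ and $B$, such that*

$$\mathbb P\left(\mu\left\{x:\ \frac{\hat Q_x(\tau_n)}{Q_x(\tau_n)}\notin[n^{-\delta},n^{\delta}]\right\}\ge\delta\right)\to1.$$

**Theorem 2 (Consistency below the critical level).** *Suppose that Assumptions 1 and 2 hold and that $X$ is uniform. Let $a<a^*$. For the given law of the offered sets and any $s$ with $\liminf s/n>0$, there are a node size and an honest, $\omega$-balanced splitting rule such that, for any number of trees and almost every $x$,*

$$\hat Q_x(\tau_n)/Q_x(\tau_n)\xrightarrow{\ \mathbb P\ }1.$$

**Remark 1.**

(i) We have $a^*=1$ if and only if $\xi$ is constant. Indeed, $\theta_{\{j\}}=1$ means that $\xi$ is constant in the $j$th coordinate. Every non-constant shape function therefore puts some intermediate levels out of reach.

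(ii) The rule in Theorem 2 never looks at the responses. No splitting criterion, including one designed for extremes, can increase $a^*$.

(iii) The conclusion of Theorem 1 holds simultaneously for any fixed number of forests. Cross-validation among them does not help.

(iv) By (2.1), the actual exceedance probability $S_x(\hat Q_x(\tau_n))$ also differs from $\alpha_n$ by a power of $n$. This statement is invariant under increasing transformations of $Y$, so it extends to light tails. If $Y=\sigma(X)Y_0$, with $\sigma$ positive and continuous and $Y_0$ an independent standard Gaussian, then $\exp(Y|Y|/2)$ satisfies Assumption 1 with $\xi=\sigma^2$.

**Example 1.** Let $\xi$ be a non-constant function of $x_1$, and let $m<p$ variables be offered uniformly at random. The minimum in (3.1) is attained at $A=\{1\}$, which gives the formula in the introduction. As $m/p\to0$,

$$a^*\sim\frac{m/p}{H(\omega)(1-\xi_-/\xi_+)}.$$

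The Student $t$ models in the third experiment of GTE have $\xi_-/\xi_+\approx0.35$. For $\omega=0.2$, this gives $a^*\approx0.52$ when $(m,p)=(3,10)$, and $a^*\approx0.24$ when $(m,p)=(10,100)$. In the latter case, even $k=n^{3/4}$ exceedances are too few.

### 3.2 Unbalanced Trees and Small Forests

Theorem 1 assumes balanced splits and at least $1/\alpha_n$ trees. For the uniform statement (1.1), balance can be dropped. If the relevant variables are offered less than half of the time, the condition on $B$ can be dropped as well.

**Theorem 3 (No balance condition).** *Suppose that Assumption 1 holds, that $\xi$ depends only on the variables in $A$, and that $q_A>0$ and $\theta=\xi_-/\xi_+<1$. Consider any dense forest, and let*

$$\frac{c}{c+1-\theta}<a<1,\qquad c=\max\{1,\log_2(1/q_A)\}.$$

*There is $\delta>0$ for which the events $F_n=\{\hat Q_x(\tau_n)/Q_x(\tau_n)\notin[n^{-\delta},n^\delta]\text{ for some }x\}$ satisfy the following.*

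*(i) If $B=\infty$, then $\mathbb P(F_n)\to1$.*

*(ii) If $q_A>1/2$, then $\liminf\mathbb P(F_n)\ge1-1/(2q_A)$ for any number of trees, and $\mathbb P(F_n)\to1$ whenever $B\to\infty$.*

With one relevant variable, part (ii) covers every $m<p/2$, including the classical default $m=\lfloor p/3\rfloor$. Uniform consistency is then impossible for $a>1/(2-\theta)$, and this bound approaches $1/2$ for strongly heterogeneous tails. We do not claim that it is sharp.

### 3.3 Consequences for Extremal Random Forests

By Theorem 1, no standard forest with $B=\infty$ satisfies (1.1) when $\beta_k<1-a^*$. We now specialize to the forests in the theory of GTE. These are honest and balanced, have random splits, and satisfy

$$\kappa\text{ fixed},\qquad B=\infty,\qquad s\asymp n^{\beta_s},\qquad k=n\alpha_n=n^{\beta_k},\qquad0<\beta_s<\beta_k<1. \tag{3.2}$$

**Corollary 1 (Overshooting thresholds).** *Suppose that Assumptions 1 and 3 and (3.2) hold. Let $A$ and $a'$ satisfy $q_A>0$ and*

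$$1-\beta_k\le a'<(1-\beta_k-c_A\beta_s)/\theta_A.$$

*There is $\delta>0$ such that, with probability tending to one, $\hat Q_x(\tau_n)\ge n^\delta Q_x(1-n^{-a'})$ on a set of $\mu$-measure at least $\delta$.*

Taking $a'=1-\beta_k$ shows that (1.1) fails whenever $c_A\beta_s<(1-\theta_A)(1-\beta_k)$. A GPD extrapolation never falls below its threshold, so the final estimate at level $1-n^{-a'}$ is also too large by a power of $n$. This holds however the GPD parameters are fitted or penalized. For small $\theta_A$, the range of $a'$ includes levels beyond the data.

The theorems of GTE are conditional on (1.1), so Corollary 1 does not contradict them. It also says nothing about a fixed threshold level, such as the value $0.8$ in their experiments.

In their Remark 2(iii) and Appendix A.7, GTE outline an extension of their consistency theorem to negative shapes. This extension is false, even for an exact GPD and a known threshold.

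**Corollary 2 (Negative shape).** *Let $Y=\sigma(X)Y_0$, where $\sigma(x)$ is a positive, continuous, non-constant function of $x_1$, and $Y_0$ is an independent GPD variable with unit scale and shape $\xi\in(-1,0)$. The positive values of $Z_i=Y_i-Q_{X_i}(\tau_n)$ are then conditionally GPD with shape $\xi$ and scale $\sigma_n(X_i)=\sigma(X_i)\alpha_n^{-\xi}$.*

*Suppose that Assumption 3 and (3.2) hold. Let $(\hat\sigma(x),\hat\xi(x))$ be any parameter at which the GPD log-likelihood of these exceedances, weighted by $w_i(x)$, is finite. There is $\delta>0$ such that, with probability tending to one,*

$$|\hat\xi(x)-\xi|+|\hat\sigma(x)/\sigma_n(x)-1|\ge\delta$$

*on a set of $\mu$-measure at least $\delta$.*

### 3.4 Median Aggregation

The harmful trees are a vanishing minority. This suggests aggregating by the median, as Bühlmann (2003) proposed for bagging. Let $\hat Q_{x,b}(\tau)$ be the $\tau$-quantile associated with $\hat S_{x,b}$, and define

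$$\tilde Q_x(\tau)=\operatorname{median}\{\hat Q_{x,b}(\tau):b=1,\dots,B\}.$$

For $B=\infty$, this is a conditional median given the data.

**Theorem 4 (Uniform consistency of the median).** *Suppose that Assumptions 1 and 2 hold, and let $a\in(0,1)$. Consider a dense, $\omega$-balanced forest with random splits and any splitting rule. Let $N\asymp n^\nu$ with $0<\nu<1-a$. Then $\hat Q_{x,1}(\tau_n)/Q_x(\tau_n)\to1$ in probability for every $x$. If $B/\log n\to\infty$, there is $\delta>0$ such that*

$$\sup_{x\in\mathcal X}\left|\frac{\tilde Q_x(\tau_n)}{Q_x(\tau_n)}-1\right|=\mathcal O_{\mathbb P}(n^{-\delta}).$$

For $a>a^*$ and $B\ge1/\alpha_n$, Theorems 1 and 4 apply to the same trees. Each tree is consistent, their median is uniformly consistent, and the usual forest is wrong by a power of $n$.

With $\tilde Q_x(\tau_n)$ as the threshold, hypothesis (1.1) holds for every $\beta_k\in(0,1)$ under the distributional assumptions of GTE. We also obtain a guarantee for the extreme quantiles themselves, using the extrapolation of Weissman (1978).

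**Corollary 3 (Extreme quantiles).** *In the setting of Theorem 4 with $B/\log n\to\infty$, suppose that for some $C,\rho>0$,*

$$|\log\{U_x(ut)/U_x(t)\}-\xi(x)\log u|\le Ct^{-\rho},\qquad x\in\mathcal X,\ u\ge1,\ t\ge t_0.$$

*Put $\tilde\xi(x)=\log_2\{\tilde Q_x(1-\alpha_n/2)/\tilde Q_x(\tau_n)\}$. There is $\delta>0$ such that*

$$\sup_{x\in\mathcal X}\ \sup_{\tau_n\le\tau\le1-\exp(-n^\delta)}\left|\frac{\tilde Q_x(\tau_n)\{\alpha_n/(1-\tau)\}^{\tilde\xi(x)}}{Q_x(\tau)}-1\right|\xrightarrow{\ \mathbb P\ }0.$$

## A Proofs

Constants $C>0$ do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$. All statements also apply along subsequences. We omit the index $b$ when discussing a single tree.

### A.1 Random forests

Fix a sequence of measurable sets $E_n\subset\mathcal X\times\mathbb R$, which is needed only in Proposition 1. Let $\mathcal E$ consist of $E_n$ and the sets $\mathcal X\times(y,\infty)$ with $-\infty\le y<\infty$. Let $\mathcal C$ be the class of sets $(R\times\mathbb R)\cap E$, where $R$ is an axis-parallel box and $E\in\mathcal E$. Its VC dimension $V$ is bounded in terms of $p$.

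Write $P$ for the law of $(X,Y)$ and $P_I$ for the empirical law on $I$. We identify $R$ with $R\times\mathbb R$. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) state that, with probability at least $1-8(2s+1)^Ve^{-st^2/4}$, we have $P-P_I\le t\sqrt P$ and $P_I-P\le t\sqrt{P_I}$ on all of $\mathcal C$. Hence there is $K=K(p)$ such that, with probability at least $1-n^{-3}$,

$$|P_I(F)-P(F)|\le K\left\{\sqrt{\frac{P(F)\log n}{s}}+\frac{\log n}{s}\right\}\quad\text{for all }F\in\mathcal C. \tag{A.1}$$

We call a tree *regular* if its sample $I$ satisfies (A.1). This property involves neither the splitting rule nor the offered sets. By Markov's inequality, for any $B$ the fraction of irregular trees is at most $n^{-2}$ with probability at least $1-1/n$.

**Lemma 1 (Regular trees).** *The following hold uniformly over regular trees.*

*(a) Every leaf satisfies $\mu(L)\le C(\log n)/N$.*

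*(b) Let $\kappa/\log n\to\infty$. Every node $R$ has $\mu(R)\ge1/(2N)$. For fixed $\varepsilon>0$, we have $P_I(R)/\mu(R)\to1$ uniformly over boxes with $\mu(R)\ge\varepsilon/N$. For every leaf $L$ and $E\in\mathcal E$,*

$$|P_I(E\mid L)-P(E\mid L)|\le C\left\{\sqrt{\frac{P(E\mid L)\log n}{\kappa}}+\frac{\log n}{\kappa}\right\}. \tag{A.2}$$

*(c) If in addition the tree is $\omega$-balanced, each child retains at most a fraction $1-\omega/(2M^2)$ of the side that is cut.*

*Proof.* By (A.1), $|P_I(R)-\mu(R)|\le\mu(R)/2+C(\log n)/s$. Leaves have $P_I(L)\le2/N$ and nodes have $P_I(R)\ge1/N$. This gives (a) and the first claim in (b).

If $\mu(R)\ge\varepsilon/N$, then $s\mu(R)\ge\varepsilon\kappa$. Dividing (A.1) by $\mu(R)$ yields $P_I(R)/\mu(R)=1+\mathcal O(\sqrt{(\log n)/\kappa})$. Dividing (A.1) for $F=L\cap E$ by $\mu(L)$, and using this estimate for the denominator, gives (A.2).

For (c), part (b) shows that each child has at least a fraction $\omega/2$ of its parent's $\mu$-measure. It therefore has at least a fraction $\omega/(2M^2)$ of the volume. ∎

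**Lemma 2 (Depth of a typical leaf).** *Let $N\le n^\nu$ and $d_0>\nu/H(\omega)$, and put $D=\lfloor d_0\log n\rfloor$. Uniformly over regular $\omega$-balanced trees, the total $\mu$-measure of the leaves of depth greater than $D$ tends to zero.*

*Proof.* For $t>0$, let $\varphi(t)=\omega^{1+t}+(1-\omega)^{1+t}$. Since $-t^{-1}\log\varphi(t)\to H(\omega)$ as $t\downarrow0$, we can fix $t$ with $\nu t+d_0\log\varphi(t)<0$.

By convexity, $u^{1+t}+(1-u)^{1+t}\le\varphi(t)$ for $u\in[\omega,1-\omega]$. Induction on the depth gives $\sum_RP_I(R)^{1+t}\le\varphi(t)^D$, where the sum runs over the nodes of depth $D$. Since $P_I(R)\ge1/N$, it follows that

$$\sum_RP_I(R)\le N^t\varphi(t)^D.$$

These nodes thus contain at most $N^{1+t}\varphi(t)^D$ leaves. By Lemma 1(a), their total measure is at most $Cn^{\nu t}\varphi(t)^D\log n$, which tends to zero. ∎

**Lemma 3 (Offered sets).** *Condition on the data, the subsample and the auxiliary randomness.*

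*(a) For fixed $x$, the sets offered along the path to $L(x)$, continued through left children below the leaf, are i.i.d. with the law of $O_v$.*

*(b) Let $\mathcal F_0,\mathcal F_1,\dots$ be families of sets with $\pi_l=\mathbb P(O_v\in\mathcal F_l)>0$. Under $\tilde{\mathbb P}$, let the offered sets be independent, with those at depth $l$ conditioned to lie in $\mathcal F_l$. Call a leaf conforming if, for every $l$, its strict ancestor at depth $l$ was offered a set in $\mathcal F_l$. For every nonnegative function $g$ of a leaf $L$ and its depth $d(L)$,*

$$\mathbb E\sum_{L\text{ conforming}}g(L,d(L))=\tilde{\mathbb E}\sum_Lg(L,d(L))\prod_{l<d(L)}\pi_l.$$

*Proof.* The next address on the path is determined by the sets already encountered, which proves (a).

For (b), fix an address $v$. Whether $v$ is a leaf, and which box it represents, depend only on the sets offered at its strict ancestors. Conditioning these sets on their prescribed families gives the identity for the term indexed by $v$. Summing over $v$ completes the proof. ∎

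**Lemma 4 (Narrow leaves).** *Suppose that Assumption 2 holds. Let $\alpha\asymp n^{-a}$, and let $h_n>0$ and $\varepsilon_n\in(0,1]$ satisfy*

$$h_n\log n+\sqrt{(\log n)/(\kappa\alpha)}=o(\varepsilon_n).$$

*Put $y_\pm=U_x(1/\alpha)e^{\pm2\Lambda\varepsilon_n}$. For all $x$ and all regular trees with $\operatorname{diam}L_b(x)\le h_n$,*

$$\hat S_{x,b}(y_+)\le\alpha e^{-\varepsilon_n/2},\qquad\hat S_{x,b}(y_-)\ge\alpha e^{\varepsilon_n/2}.$$

*Proof.* For $z\in L_b(x)$, Assumption 2 gives $U_z(e^{\varepsilon_n}/\alpha)\le y_+$ and $U_z(e^{-\varepsilon_n}/\alpha)>y_-$. Hence $S_z(y_+)\le\alpha e^{-\varepsilon_n}$ and $S_z(y_-)>\alpha e^{\varepsilon_n}$. Average over $z$ in the leaf and apply (A.2). The error is $o(\varepsilon_n\alpha)$ in the first case, and the relative error is $o(\varepsilon_n)$ in the second. ∎

### A.2 Proof of Theorem 1

We combine Propositions 2 and 3, which are proved in Section A.7. Let $A$ attain the minimum in (3.1). Since $a^*<a<1$, we have $\theta_A<1$ and $a-c_A(1-a)>\theta_Aa$. We can therefore fix $\nu\in(1-a,1)$ so close to $1-a$ that

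$$\gamma_0:=\min\{a-c_A\nu,\,1-\nu\}>\theta_Aa.$$

For small $\varepsilon>0$, the sets

$$G_+=\{x:\gamma_0\xi_A(x)>a\xi(x)+3\varepsilon\},\qquad G_-=\{x:a\xi(x)>(1-\nu)\xi_++3\varepsilon\}$$

are nonempty. The first contains a minimizer of $\xi/\xi_A$, and the second a maximizer of $\xi$. Both are relatively open, so they have positive measure. Moreover, $Q_x(\tau_n)=n^{a\xi(x)+o(1)}$ uniformly in $x$.

Along those $n$ with $N\le n^\nu$, Proposition 2 gives $\hat Q_x(\tau_n)>n^\varepsilon Q_x(\tau_n)$ on $G_+$, outside a set of measure $o_{\mathbb P}(1)$. Along the remaining $n$, Proposition 3 and Fubini's theorem give $\hat Q_x(\tau_n)<n^{-\varepsilon}Q_x(\tau_n)$ on $G_-$, outside a set of measure $o_{\mathbb P}(1)$. Take $\delta=\min\{\varepsilon,\mu(G_+)/2,\mu(G_-)/2\}$. ∎

### A.3 Proof of Theorem 2

Since $a<a^*$, we have $a(1-\theta_A)<c_A(1-a)$ whenever $q_A>0$. Choose $\nu\in(0,1-a)$, $\omega_1\in(\omega,1/2)$ and $h>H(\omega_1)$ such that $c_A'=\log(1/q_A)/h$ satisfies

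$$c_A'\nu+a\theta_A>a\quad\text{for every }A\text{ with }q_A>0. \tag{A.3}$$

Set $\kappa=\lceil sn^{-\nu}\rceil$. Then $N\sim n^\nu$, and $\kappa\alpha_n$ grows like a power of $n$.

*The rule.* Among the offered variables, select one that has been used least often by the ancestors of the node. Cut the corresponding side at relative position $\omega_1$ if this respects the balance and node size conditions. Otherwise, cut at the empirical median. This rule is honest and $\omega$-balanced.

*Depth.* By Lemma 1(b), in a regular tree every node of volume at least $2/(\omega_1N)$ is cut at relative position $\omega_1$.

Subdivide $[0,1]$ repeatedly in this ratio, and let $\ell_j(u)$ be the length of the interval of generation $j$ that contains $u$. For uniform $u$, the successive length ratios are i.i.d. They equal $\omega_1$ with probability $\omega_1$, and $1-\omega_1$ otherwise. The strong law gives $-j^{-1}\log\ell_j(u)\to H(\omega_1)$ for almost every $u$.

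Fix an $x$ all of whose coordinates have this property. A box containing $x$ and produced by $d$ such cuts has volume at least $C(x)e^{-hd}$, whichever variables were cut. In every regular tree, the depth of $L(x)$ is therefore at least a deterministic integer $D_n=(\nu/h+o(1))\log n$.

*Rarely used variables.* Let $r_n\asymp\log\log n$ be an integer with $\{1-\omega/(2M^2)\}^{r_n}\le(\log n)^{-2}$. Let $W$ be the set of variables used fewer than $r_n$ times on the path to $L(x)$. By Lemma 1(c), in a regular tree the sides of $L(x)$ outside $W$ have length at most $(\log n)^{-2}$.

Suppose that $W=A\ne\varnothing$. Whenever a variable of $A$ is offered on the path, the rule selects a variable that has so far been used fewer than $r_n$ times. This can happen at most $pr_n$ times. Lemma 3(a) yields

$$\mathbb P(\text{regular},\ W=A)\le\binom{D_n}{pr_n}q_A^{D_n-pr_n}. \tag{A.4}$$

The right-hand side is zero if $q_A=0$, and equals $n^{-c_A'\nu+o(1)}$ otherwise.

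*Contributions to the estimate.* Fix $\varepsilon\in(0,1]$ and let $y_\pm=Q_x(\tau_n)e^{\pm2\Lambda\varepsilon}$. Call a tree good if it is regular and $W=\varnothing$. By (A.4), the fraction of good trees tends to one in probability. Lemma 4 applies to each of them with $\varepsilon_n=\varepsilon$.

For a regular tree with $W=A\neq\varnothing$, we have $\xi\le\xi_A(x)+o(1)$ on $L(x)$. By (2.1),

$$\mathbb P(Y>y_+\mid X\in L)\big|_{L=L(x)}\le n^{-a\xi(x)/\xi_A(x)+o(1)}\le n^{-a\theta_A+o(1)}.$$

By (A.2), the last bound also holds for $\hat S_{x,b}(y_+)$. The expected contribution to $\hat S_x(y_+)$ of all trees that are not good is thus at most

$$n^{-3}+\sum_{A:\,q_A>0}n^{-c_A'\nu-a\theta_A+o(1)}=o(\alpha_n),$$

where we used (A.3). Markov's inequality gives

$$\hat S_x(y_+)\le\alpha_n\{e^{-\varepsilon/2}+o_{\mathbb P}(1)\},\qquad\hat S_x(y_-)\ge\alpha_n\{e^{\varepsilon/2}-o_{\mathbb P}(1)\}.$$

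Hence $y_-<\hat Q_x(\tau_n)\le y_+$ with probability tending to one. Since $\varepsilon$ is arbitrary, the result follows. ∎

### A.4 Proof of Theorem 3

The condition on $a$ allows us to choose $\nu\in(1-a,1)$ and $\gamma$ with $\theta a<\gamma<a-c\nu$. Since $c\ge1$, we also have $\gamma<1-\nu$. Along those $n$ with $N\ge n^\nu$, Proposition 3 at a maximizer of $\xi$ gives $\mathbb P(F_n)\to1$ for small $\delta$. We may thus assume $N\le n^\nu$, so that $\kappa\ge n^{1-\nu}/C$.

Choose $\zeta<\xi_+$ with $\gamma\zeta>a\xi_-$, and put $y=n^{\gamma\zeta}$. Since $\xi_A\equiv\xi_+$, inequality (A.8) below gives $\mathbb P(Y>y\mid X_{-A})\ge n^{-\gamma}$ almost surely.

Call a leaf *blind* if none of its strict ancestors was offered a variable of $A$. Such a leaf has the form $[0,1]^A\times L'$. In a regular tree, Lemma 1(b) shows that $L'$ has volume at least $1/(2MN)$, and that the proportion of responses above $y$ in the leaf is at least $n^{-\gamma}/2$.

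Let $K_b$ be the number of blind leaves of tree $b$, and let $\bar K$ be the forest average of $K_b\mathbf 1\{b\text{ regular}\}$. Fix $x_A$ at a value where $\xi=\xi_-$. Then

$$\int\hat S_{(x_A,z)}(y)\,\mathrm dz\ge\frac{n^{-\gamma}}{4MN}\,\bar K.$$

If $\bar K\ge N^{1-c}/C$, the right-hand side is at least $n^{-\gamma-c\nu}/C$, which exceeds $\alpha_n$. Some $x$ with $\xi(x)=\xi_-$ then has $\hat Q_x(\tau_n)>n^{\gamma\zeta}$, so $F_n$ occurs for small $\delta$. It remains to bound $\bar K$ from below.

*The case $q_A>1/2$.* Here $c=1$. Declare an address $v$ of the infinite binary tree open if $O_v\cap A=\varnothing$. This is supercritical percolation. The probability $\varrho$ of an infinite open path from the root is the positive solution of $\varrho=q_A\{1-(1-\varrho)^2\}$, that is, $\varrho=2-1/q_A$.

Whatever the splitting rule, such a path passes through a leaf of the finite tree, and that leaf is blind. The fraction $Z$ of trees with such a path is an average of $B$ independent Bernoulli$(\varrho)$ variables. Since $0\le Z\le1$, we have $\mathbb P(Z\ge\varrho/2)\ge\varrho/2$. This probability tends to one if $B\to\infty$. Finally, $\bar K\ge Z-n^{-2}$ with probability tending to one. This proves (ii), and also (i) in this case.

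*The case $q_A\le1/2$ and $B=\infty$.* Here $q_A=2^{-c}$. Every tree has at most $N$ leaves and satisfies Kraft's identity $\sum_L2^{-d(L)}=1$. Apply Lemma 3(b) with all $\mathcal F_l$ equal to the family of sets disjoint from $A$. By Jensen's inequality, conditionally on the data and the subsample,

$$\mathbb EK_b=\tilde{\mathbb E}\sum_L\big(2^{-d(L)}\big)^c\ge N^{1-c}.$$

Hence $\bar K\ge(1-n^{-2})N^{1-c}$ with probability tending to one. ∎

### A.5 Proof of Theorem 4

We prove the result at any level $1-\alpha$ with $\alpha\asymp n^{-a}$. A leaf of depth $d$ contains at least $\omega^ds$ and fewer than $2\kappa$ observations of $I$. Every leaf therefore has depth at least

$$D=\lfloor\log(N/2)/\log(1/\omega)\rfloor\asymp\log n.$$

Let $\pi=\min_j\mathbb P(O_v=\{j\})>0$. By Lemma 3(a) and Chernoff's inequality, every variable is cut at least $\pi D/2$ times on the path to $L(x)$, except with conditional probability at most $pe^{-\pi D/8}$. In a regular tree, Lemma 1(c) then gives $\operatorname{diam}L(x)\le n^{-\delta_1}$ for a constant $\delta_1>0$.

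Call a tree bad at $x$ if it is irregular or $\operatorname{diam}L(x)>n^{-\delta_1}$. We have shown that

$$\sup_x\mathbb P(\text{bad at }x\mid\text{data})\le\mathbb P(\text{irregular}\mid\text{data})+pe^{-\pi D/8}=o_{\mathbb P}(1). \tag{A.5}$$

Fix $0<\delta<\min\{\delta_1,(1-a-\nu)/2\}$. By Lemma 4, every tree that is not bad at $x$ satisfies

$$|\log\{\hat Q_{x,b}(1-\alpha)/Q_x(1-\alpha)\}|\le2\Lambda n^{-\delta}.$$

This proves the claim for a single tree. The median satisfies the same bound at every $x$ where fewer than half of the trees are bad. For $B=\infty$, (A.5) completes the proof.

For finite $B$, any collection of $B$ trees has at most $BN$ cut points in each coordinate. As $x$ varies, the set of trees that are bad at $x$ therefore takes at most $(2BN+1)^p$ values. Apply the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) to the trees, given the data. The probability that the fraction of bad trees differs from its conditional mean by more than $1/4$ at some $x$ is at most $8(2BN+1)^pe^{-B/512}$. This tends to zero, and the result follows from (A.5). ∎

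### A.6 Proofs of the corollaries

*Proof of Corollary 1.* Here $a=1-\beta_k$. Choose $\nu\in(\beta_s,\beta_k)$ with $a-c_A\nu>\theta_Aa'$. Then $N\le n^\nu$ and $\min\{a-c_A\nu,1-\nu\}=a-c_A\nu$. For small $\varepsilon>0$, the set

$$\{x:(a-c_A\nu)\xi_A(x)>a'\xi(x)+3\varepsilon\}$$

is nonempty and relatively open. Apply Proposition 2 on this set and use $Q_x(1-n^{-a'})=n^{a'\xi(x)+o(1)}$. ∎

*Proof of Corollary 2.* Choose constants $\min\sigma<u_1<u_2<u_3<\max\sigma$. Let $G=\{x:\sigma(x)<u_1\}$, which has positive measure, and let

$$E_n=\{(x,y):y-Q_x(\tau_n)>u_2\alpha_n^{-\xi}/|\xi|\}.$$

Given $X=x$ with $\sigma(x)>u_3$, this event has probability at least $\alpha_n(1-u_2/u_3)^{1/|\xi|}$. For $A=\{1\}$, it follows that $\mathbb P((X,Y)\in E_n\mid X_{-A})\ge\alpha_n/C$.

Apply Proposition 1 with $\beta_s<\nu<\beta_k$, with $1-\beta_k<\gamma<1-\nu$, and with any sufficiently large $a_0$. For all $x\in G$ outside a set of measure $o_{\mathbb P}(1)$, some observation in $E_n$ has positive weight.

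A finite log-likelihood requires this exceedance to lie in the fitted support. Thus either $\hat\xi(x)\ge0$, or

$$\frac{\hat\sigma(x)}{|\hat\xi(x)|}\ge\frac{u_2\alpha_n^{-\xi}}{|\xi|}\ge\frac{u_2}{u_1}\,\frac{\sigma_n(x)}{|\xi|}.$$

In both cases, $(\hat\sigma(x)/\sigma_n(x),\hat\xi(x))$ lies outside a fixed neighborhood of $(1,\xi)$. ∎

*Proof of Corollary 3.* Section A.5 applies with $\alpha=\alpha_n$ and with $\alpha=\alpha_n/2$. Together with the assumed bound at $u=2$, it gives $\sup_x|\tilde\xi(x)-\xi(x)|=\mathcal O_{\mathbb P}(n^{-\delta'})$ for some $\delta'>0$. The logarithm of the ratio in the statement is then

$$\mathcal O_{\mathbb P}(n^{-\delta'})\big[1+\log\{\alpha_n/(1-\tau)\}\big]+\mathcal O(n^{-a\rho}),$$

uniformly in $x$ and $\tau\ge\tau_n$. Take $\delta=\delta'/2$. ∎

### A.7 Main propositions

The first proposition gives a lower bound on the weight that any standard forest assigns to distant observations. It makes no assumption on the conditional law of $Y$.

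**Proposition 1 (Leakage of weight).** *Suppose that Assumption 3 holds and $q_A>0$. Let*

$$N\le n^\nu,\qquad0<\gamma<1-\nu,\qquad a_0>\gamma+c_A\nu,\qquad B\ge n^{a_0}.$$

*Let $G\subset\mathcal X$ be measurable and $\eta\in(0,1]$. Suppose that*

$$g_n(z):=\mathbb P((X,Y)\in E_n\mid X_{-A}=z)\ge n^{-\gamma} \tag{A.6}$$

*whenever $\|z-x_{-A}\|\le\eta$ for some $x\in G$. Then*

$$\mu\Big\{x\in G:\sum_{i=1}^nw_i(x)\mathbf 1\{(X_i,Y_i)\in E_n\}\le n^{-a_0}\Big\}\xrightarrow{\ \mathbb P\ }0.$$

*Proof.* Choose $d_0>\nu/H(\omega)$ such that $\gamma+d_0\log(1/q_A)<a_0$, and put $D=\lfloor d_0\log n\rfloor$. The weighted sum in the statement is the forest average of $T(x)=P_I(E_n\mid L(x))$.

We compare the forest with one that is never offered a variable of $A$, using Lemma 3(b). In the dense case, let every $\mathcal F_l$ be the family of sets disjoint from $A$. In the honest case, fix $r$ with $\{1-\omega/(2M^2)\}^r\le\eta$, and put $D_0=r(p-|A|)$. For $l<D_0$, let $\mathcal F_l=\{\{j_l\}\}$, where $j_l$ runs $r$ times through the variables outside $A$. For $l\ge D_0$, let $\mathcal F_l$ be as in the dense case.

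In both cases $\prod_{l<D}\pi_l\ge q_A^D/C$, so Lemma 3(b) gives

$$\mathbb E[T(x)\mid\text{data}]\ge\frac{q_A^D}{C}\,\tilde T(x),\qquad\tilde T(x):=\tilde{\mathbb E}\big[T(x)\mathbf 1\{d(L(x))\le D\}\mid\text{data}\big]. \tag{A.7}$$

We claim that $\tilde T(x)\ge n^{-\gamma}/C$ for all $x\in G$ outside a set of measure $o_{\mathbb P}(1)$.

*Dense forests.* Under $\tilde{\mathbb P}$, every leaf has the form $[0,1]^A\times L'$. If it contains $x\in G$, at least a fraction $\eta^p$ of the volume of $L'$ lies within distance $\eta$ of $x_{-A}$. By (A.6),

$$P(E_n\mid L(x))\ge M^{-2}\eta^pn^{-\gamma}.$$

Since $\kappa n^{-\gamma}\ge n^{1-\nu-\gamma}/C$, inequality (A.2) gives $T(x)\ge n^{-\gamma}/C$ in every regular tree. By Lemma 2,

$$\int\tilde{\mathbb P}\big(\text{regular},\ d(L(x))\le D\big)\,\mathrm d\mu(x)\to1.$$

By Markov's inequality, the corresponding conditional probability given the data exceeds $1/2$ for all $x$ outside a set of measure $o_{\mathbb P}(1)$. The claim follows.

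*Honest forests.* Let $\Gamma(x)$ be the event that $d(L(x))\le D$ and that all sides of $L(x)$ outside $A$ have length at most $\eta$.

Nodes of depth at most $D_0$ have $P_I$-measure at least $\omega^{D_0}$. As $N\to\infty$, none of them is a leaf. Since $s\to\infty$, the Glivenko–Cantelli theorem for boxes shows that, with probability tending to one, every cut at depth less than $D_0$ gives each child at least a fraction $\omega/2$ of its parent's $\mu$-measure. As in Lemma 1(c), the prescribed cuts then reduce every side outside $A$ to length at most $\eta$. Together with Lemma 2, this gives $\int\tilde{\mathbb P}(\Gamma(x))\,\mathrm d\mu(x)\to1$.

Let $\mathcal G$ be generated by the subsample indices, the observations in $J$, the coordinates $X_{i,-A}$ for $i\in I$, the offered sets and the auxiliary randomness. By honesty, under $\tilde{\mathbb P}$ the tree, the leaf memberships of $I$ and the event $\Gamma(x)$ are $\mathcal G$-measurable.

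Fix $x\in G$. On $\Gamma(x)$, define for each $i\in I$ with $X_i\in L(x)$

$$V_i=\frac{n^{-\gamma}}{g_n(X_{i,-A})}\mathbf 1\{(X_i,Y_i)\in E_n\}\le\mathbf 1\{(X_i,Y_i)\in E_n\},$$

where the inequality follows from (A.6). Given $\mathcal G$, these variables are independent, with mean $n^{-\gamma}$ and variance at most $n^{-\gamma}$. Let $\Delta(x)$ be the leaf average of $V_i-n^{-\gamma}$ on $\Gamma(x)$, and zero otherwise. Then $\tilde{\mathbb E}\Delta(x)=0$ and $\tilde{\mathbb E}\Delta(x)^2\le n^{-\gamma}/\kappa$. Moreover,

$$\tilde T(x)\ge n^{-\gamma}\,\tilde{\mathbb P}(\Gamma(x)\mid\text{data})+\tilde{\mathbb E}[\Delta(x)\mid\text{data}].$$

The last term is a centered $U$-statistic of order $|I|+|J|\le3s$. By Jensen's inequality, its symmetrized kernel has second moment at most $n^{-\gamma}/\kappa$. The variance of a $U$-statistic of order $j$ is at most $j/n$ times that of its kernel (Hoeffding, 1948). Here it is at most

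$$\frac{3s}{n}\,\frac{n^{-\gamma}}{\kappa}\le3n^{\nu-1-\gamma}=o(n^{-2\gamma}),$$

uniformly in $x\in G$. Chebyshev's inequality and Fubini's theorem prove the claim.

*Conclusion.* By the claim, (A.7) and the choice of $d_0$, there is $\varepsilon>0$ such that $\mathbb E[T(x)\mid\text{data}]\ge n^{-a_0+\varepsilon}$ for all $x\in G$ outside a set of measure $o_{\mathbb P}(1)$. This proves the result for $B=\infty$.

For finite $B$, the variables $T_b(x)$ are conditionally i.i.d. in $[0,1]$, so their conditional variance is at most their conditional mean. At such an $x$, their average falls below half of this mean with conditional probability at most $4/(Bn^{-a_0+\varepsilon})\le4n^{-\varepsilon}$. Integration over $x$ completes the proof. ∎

**Proposition 2 (Too few leaves).** *Suppose that Assumptions 1 and 3 hold, with $q_A>0$, $N\le n^\nu$ and $B\ge n^a$. Suppose that $\gamma_0=\min\{a-c_A\nu,1-\nu\}>0$. For every $\varepsilon>0$,*

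$$\mu\{x:\hat Q_x(\tau_n)\le n^{\gamma_0\xi_A(x)-\varepsilon}\}\xrightarrow{\ \mathbb P\ }0.$$

*Proof.* Fix $\gamma\in(0,\gamma_0)$, $\varepsilon'\in(0,\xi_-/3)$ and $\zeta>0$, and let $G=\{x:\xi_A(x)\ge\zeta+2\varepsilon'\}$. By uniform continuity, there is $\eta\in(0,1]$ with the following property. If $x\in G$ and $\|z-x_{-A}\|\le\eta$, then $\xi(u,z)\ge\zeta+\varepsilon'$ for all $u$ in a subset of $[0,1]^A$ of volume at least $\eta^p$.

The conditional density of $X_A$ given $X_{-A}$ is at least $M^{-2}$. For these $z$, (2.1) therefore gives

$$\mathbb P(Y>n^{\gamma\zeta}\mid X_{-A}=z)\ge M^{-2}\eta^pn^{-\gamma\zeta/(\zeta+\varepsilon')+o(1)}\ge n^{-\gamma}. \tag{A.8}$$

Apply Proposition 1 with $a_0=a$ and $E_n=\mathcal X\times(n^{\gamma\zeta},\infty)$. For all $x\in G$ outside a set of measure $o_{\mathbb P}(1)$, we obtain $\hat S_x(n^{\gamma\zeta})>\alpha_n$, that is, $\hat Q_x(\tau_n)>n^{\gamma\zeta}$.

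Now let $\zeta$ run through the finitely many multiples of $\varepsilon'$ in $(0,\xi_+]$. It follows that $\hat Q_x(\tau_n)>n^{\gamma\{\xi_A(x)-3\varepsilon'\}}$ for all $x\in\mathcal X$ outside a set of measure $o_{\mathbb P}(1)$. Take $\gamma$ close to $\gamma_0$ and $\varepsilon'$ small. ∎

**Proposition 3 (Too many leaves).** *Suppose that Assumption 1 holds and $N\ge n^\nu$ for some $\nu\in(0,1)$. For any forest of Section 2.2, every $x$ and every $\varepsilon>0$,*

$$\mathbb P\big(\hat Q_x(\tau_n)>n^{(1-\nu)\xi_++\varepsilon}\big)\to0.$$

*Proof.* By Lemma 1(a), the leaves of regular trees have volume at most $v_n=Cn^{-\nu}\log n$. A box containing $x$ and $z$ has volume at least $\prod_j|z_j-x_j|$. In every regular tree, $L(x)$ is therefore contained in the deterministic set

$$\mathcal H_n=\Big\{z\in\mathcal X:\prod_{j=1}^p|z_j-x_j|\le v_n\Big\}.$$

For every $u\in(0,1)$, the volume of $\mathcal H_n$ is at most

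$$v_n^u\int_{\mathcal X}\prod_{j=1}^p|z_j-x_j|^{-u}\,\mathrm dz\le\Big(\frac2{1-u}\Big)^pv_n^u.$$

Hence $\mu(\mathcal H_n)\le n^{-\nu+o(1)}$.

Put $y=n^{(1-\nu)\xi_++\varepsilon}$. By (2.1), the expected number of observations with $X_i\in\mathcal H_n$ and $Y_i>y$ is at most $n^{-\varepsilon/\xi_++o(1)}$. With probability tending to one, there is no such observation and the fraction of irregular trees is at most $n^{-2}$. On this event, only irregular trees contribute to $\hat S_x(y)$. Thus $\hat S_x(y)\le n^{-2}\le\alpha_n$, which means $\hat Q_x(\tau_n)\le y$. ∎
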